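# A Smaller Net, Cast More Often: How Many Counters Do Poisson Streams Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raginsky, Jafarpour, Willett and Calderbank estimated the rates of $N$ independent Poisson flows from $O(k\log(N/k))$ shared counters. Their expected $\ell_1$ error is at most a constant times the total rate outside the $k$ largest flows, plus a noise term. We determine how far the number of counters can be reduced when the estimator uses $n$ equally spaced readings. For $2\le k\le N/4$, the least number of rows of a fixed binary matrix for which the same bound holds for every rate vector, with a sufficiently large absolute constant, is

$$\Theta\left(\frac{k\log(N/k)}{\min\{n,\ \log k,\ \log(N/k)\}}\right).$$

Thus, when $N$ is polynomial in $k$, it suffices to read $O(k)$ counters $O(\log k)$ times. We also show that saving a large factor $\theta$ forces some flow to update $e^{\Omega(\theta)}\log(N/k)$ counters. The construction is probabilistic, and its estimator uses exhaustive search.

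## I. Introduction

A router carries many more flows than it has fast counters, so flows must share counters. Sharing is workable because a few large flows, the whales, outweigh the many small ones, the minnows. Raginsky et al. [1], [2] modeled the flows as Poisson processes and wired them to the counters through an expander. With $O(k\log(N/k))$ counters and observation time $n\tau$, their direct estimator satisfies [1, Thm. 4]

$$\mathbb E\|\hat\lambda-\lambda\|_1\le 4\sigma_k(\lambda)+\frac{\|\lambda^{1/2}\|_1}{\sqrt{n\tau}}\tag{1}$$

for every rate vector $\lambda$. Here $\sigma_k(\lambda)$ is the total rate outside the $k$ largest flows. This number of counters looks optimal, since it is needed even for noiseless linear measurements of $\lambda$ [4]. However, the problem posed in [1] gives the estimator $n$ readings, and both estimators proposed there use only the last one.

Earlier work suggests that the other readings are informative. Vardi [5] used the equality of Poisson means and variances for network tomography, and higher cumulants were added in [6]. Kota et al. [7] proved that Poisson rates can be identifiable from very few sensors, but gave no finite-sample recovery guarantee. Multiple measurement vectors are known to reduce the number of sensors needed to find the support of an exactly sparse signal [8], [9], or to estimate a sparse vector of variances [10]. On the combinatorial side, Bshouty and Mazzawi [11] showed that $\Theta(k+k\log(N/k)/\log k)$ binary rows are necessary and sufficient to make every $k$ columns linearly independent.

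To our knowledge, no earlier result gives a bound of the form (1) with fewer counters. Identifiability, exact support recovery and linear independence do not control the effect of arbitrary minnows. An estimate based on a sample covariance has an error proportional to the rates of the whales, whereas (1) allows only their square roots.

### A. Our contribution

We show that the number of counters in (1) can be divided by $\min\{n,\log k,\log(N/k)\}$ and by no more, up to constants in the risk and in the number of counters. Poisson streams can therefore be monitored with fewer counters than noiseless streams of the same rates. After $O(\log k)$ readings, the full risk bound costs no more counters, in order, than linear independence of every $k$ columns.

The lower bounds also identify two senses in which [1] is optimal. Its number of counters cannot be improved in order if only the last reading is used. Nor can it be improved, with any number of readings, if each flow updates $O(\log(N/k))$ counters.

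The construction uses the fluctuations of the counters twice. First, they locate the whales. Second, once the whales have been cancelled from the fluctuations of a counter, the remaining variance reveals how much of its traffic is due to minnows. We subtract that amount and solve for the whales. The main technical step, Lemma 6, shows that a sparse matrix with only $O(k)$ rows determines all but a small fraction of any $O(k)$ prescribed coordinates stably, outside a subspace of small dimension.

### B. Notation

Logarithms are natural. For a vector $u$, we write $u^S$ for $u$ with the coordinates outside $S$ set to zero, $u^{(k)}$ for its best $k$-term approximation, and $\sigma_k(u)=\|u-u^{(k)}\|_1$. The vectors supported in $S$ form $\mathbb R^S$, and $u^{1/2}$ is taken coordinatewise.

For a matrix $B$, the symbols $B_S$, $B^\dagger$, $\|B\|$ and $\|B\|_{\rm HS}$ denote its columns in $S$, its pseudoinverse, and its operator and Hilbert–Schmidt norms. The orthogonal projection onto $U$ is $\Pi_U$. The symbols $\lesssim$, $c$ and $C$ refer to absolute constants.

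## II. Problem formulation

Let $X_j\in\mathbb Z_+^N$ contain the counts, at time $j\tau$, of $N$ independent Poisson processes with rates $\lambda\in\mathbb R_+^N$. A fixed matrix $A\in\{0,1\}^{M\times N}$ produces the readings $Y_j=AX_j$, for $1\le j\le n$. This is the model under which (1) is proved. Counters that share a flow are dependent, so we do not use the product likelihood that also appears in [1].

We call $A$ **$\gamma$-accurate** if some estimator $\hat\lambda(Y_1,\dots,Y_n)$ satisfies

$$\mathbb E\|\hat\lambda-\lambda\|_1\le\gamma\left(\sigma_k(\lambda)+\frac{\|\lambda^{1/2}\|_1}{\sqrt{n\tau}}\right)\quad\text{for all }\lambda\in\mathbb R_+^N.\tag{2}$$

As in (1), no bound on the total rate is assumed. Let $M_\gamma(N,k,n)$ be the least number of rows of a $\gamma$-accurate matrix. Rescaling time shows that it does not depend on $\tau$.

**Theorem 1.** *There are absolute constants $\gamma_0$ and $C$ with the following property. Let $\gamma\ge\gamma_0$, $n\ge1$, $2\le k\le N/4$ and $\theta=\min\{n,\log k,\log(N/k)\}$. Then*

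$$c_\gamma\frac{k\log(N/k)}{\theta}\le M_\gamma(N,k,n)\le C\,\frac{k\log(N/k)}{\theta},$$

*where $c_\gamma>0$ depends only on $\gamma$.*

Section IV proves the lower bound, and Section V proves the upper bound.

## III. Preliminaries

### A. Expanders and sparse recovery

A bipartite graph with left degree $d$ is a $(k,\varepsilon)$-expander if every set of $j$ left nodes, $1\le j\le k$, has more than $(1-\varepsilon)dj$ neighbors.

**Proposition 2** ([2, Props. II.2 and II.5], following [3]). *For $k\le N/4$ there is a $(2k,1/16)$-expander with $N$ left nodes and $O(k\log(N/k))$ right nodes. Let $\Phi$ be the adjacency matrix of any $(2k,1/16)$-expander, divided by its left degree. If $\|v\|_1\le\|u\|_1+\delta$ with $\delta\ge0$, then*

$$\|u-v\|_1\le4\sigma_k(u)+4\|\Phi(u-v)\|_1+2\delta.$$

In particular, $\ell_1$ minimization recovers $u$ from $\Phi u$ with error at most $4\sigma_k(u)$.

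### B. Small balls and quadratic forms

Write $\mathcal L(Z,s)=\sup_z\mathbb P(\|Z-z\|_2\le s)$. Adding an independent summand to $Z$ cannot increase this quantity.

Let $\epsilon$ be a vector of independent uniform signs. Let $D=(x-x')/\sqrt2$, where $x,x'$ are independent vectors of independent Poisson variables with mean vector $\mu$. We call $D$ a *fluctuation vector*. We use four standard facts.

**(F1)** The Berry–Esseen theorem gives $\mathcal L(\langle\epsilon,v\rangle,s)\lesssim(s+\|v\|_\infty)/\|v\|_2$. A Poisson law with mean $a$ has point probabilities $O(a^{-1/2})$, so $\mathcal L(D_i,s)\lesssim(s+1)/\sqrt{\mu_i}$.

**(F2)** Suppose that $Z$ has independent coordinates with $\mathcal L(Z_i,s)\le p$, and $\Pi$ is an orthogonal projection of rank $j$. Then $\mathcal L(\Pi Z,s\sqrt j)\le(Cp)^j$ [12, Cor. 1.4].

**(F3)** The Hanson–Wright inequality [13] states that

$$\mathbb P\big(|\epsilon^{\mathsf T}W\epsilon-\operatorname{tr}W|\ge s\big)\le2\exp\left(-c\min\left\{\frac{s^2}{\|W\|_{\rm HS}^2},\frac{s}{\|W\|}\right\}\right).$$

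**(F4)** The variable $D_i$ has mean zero, variance $\mu_i$ and fourth cumulant $\mu_i/2$. Expanding fourth moments gives

$$\operatorname{Var}(D^{\mathsf T}WD)\le2\|W\|^2\big(\|\mu\|_2^2+\|\mu\|_1\big),$$

$$\operatorname{Var}\big(\langle f,D\rangle\langle f',D\rangle\big)\le2\Big(\sum_i f_i^2\mu_i\Big)\Big(\sum_i f_i'^2\mu_i\Big)+\sum_i f_i^2f_i'^2\mu_i.$$

## IV. Two lower bounds

In this section $\tau=1$, $2\le k\le N/4$, and $\gamma>0$ is arbitrary.

### A. A bound for any number of readings

**Theorem 3.** *If $A$ is $\gamma$-accurate, then every $k$ of its columns are linearly independent. Consequently,*

$$M\ge k\qquad\text{and}\qquad M\ge\frac{k\log(N/k)}{3\log k}.$$

*If each column has at most $d$ ones, then also*

$$M\log\left(e+\frac{ekd}{M}\right)\ge\frac k3\log\frac Nk.\tag{3}$$

*Proof.* Suppose that $Av=0$ for a nonzero integer vector $v$ with support $S$, where $|S|\le k$. Write $v=v^+-v^-$ with $v^\pm\ge0$ supported in $S$. For a large integer $a$, let

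$$\lambda^\pm=a^4\mathbf 1_S+a^3v^\pm.$$

These vectors are $k$-sparse, so (2) allows a risk of only $O(a^2)$ as $a\to\infty$.

Under $\lambda^\pm$, an increment of $X$ is the sum of $Z\sim\mathrm{Poisson}(a^4\mathbf 1_S)$ and an independent vector whose mean distance from $a^3v^\pm$ is $O(a^{3/2})$. By unimodality and (F1), a unit shift of a coordinate in $S$ changes the law of $Z$ by $O(a^{-2})$ in total variation. The law of the increment is therefore within $O(a^{-1/2})$ of that of $Z+a^3v^\pm$.

Since $Av^+=Av^-$, the total variation distance between the two laws of $(Y_1,\dots,Y_n)$ tends to zero. The two risks then sum to at least $(1-o(1))a^3\|v\|_1$, a contradiction. Hence every $k$ columns are independent, and $M\ge k$.

The rest is the usual counting argument for coin weighing (cf. [11]). Let $j=\lfloor k/2\rfloor\ge k/3$. The $\binom Nj\ge(N/k)^j$ sums of $j$ distinct columns are all different. They lie in $\{0,\dots,j\}^M$, which has at most $k^M$ elements. If the column weights are at most $d$, there are at most $\binom{M+kd}{M}\le(e+ekd/M)^M$ possible sums. ∎

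If $M=k\log(N/k)/\theta$, then (3) gives

$$d\ge\theta^{-1}(e^{\theta/3-1}-1)\log(N/k).$$

The update cost must therefore grow exponentially in the factor saved.

### B. A bound for few readings

The next proof adapts the superposition of geometrically scaled signals used by Do Ba et al. [4].

**Theorem 4.** *If $A$ is $\gamma$-accurate and $q=\lfloor N/k\rfloor$, then*

$$M\ge\frac{k\log(q/4)}{4n\log(4+8\gamma)}.$$

*Proof.* Form $k$ disjoint groups of $q$ flows. Let $\xi_1,\dots,\xi_J$ be independent indicator vectors, each selecting one flow uniformly and independently from every group. Put $b=(4+8\gamma)^2$, and generate independent layers of traffic with rates $b^j\xi_j$. Let $Y^{[j]}$ denote the $n$ readings produced by the first $j$ layers, whose total rate is $\lambda^{[j]}=\sum_{i\le j}b^i\xi_i$.

Each of $\|\lambda^{[j]}-b^j\xi_j\|_1$, $\sigma_k(\lambda^{[j]})$ and $\|(\lambda^{[j]})^{1/2}\|_1$ is at most $2kb^{j-1/2}$. Thus (2) gives

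$$\mathbb E\|\hat\lambda(Y^{[j]})-b^j\xi_j\|_1\le kb^j/2.$$

Guess $\xi_j$ by taking the largest estimated rate in each group. A wrong group contributes at least $b^j$ to this error, so at most $k/2$ groups are wrong on average. Fano's inequality, applied to each group, yields $I(\xi_j;Y^{[j]})\ge\frac k2\log(q/4)$.

Let $\Xi_j$ consist of $\xi_j$ and the counts in layer $j$. By independence of the layers,

$$\mathsf H(Y^{[J]})\ge\sum_j I(\Xi_j;Y^{[J]}\mid\Xi_{j+1},\dots,\Xi_J)=\sum_jI(\Xi_j;Y^{[j]})\ge\frac{Jk}{2}\log\frac q4.$$

On the other hand, $Y^{[J]}$ consists of $nM$ nonnegative integers, each with mean at most $2nkb^J$. Its entropy is therefore at most $nM\,(1+\log(1+2nkb^J))$. Divide by $J$ and let $J\to\infty$. ∎

If $N/k\ge64$, then $\log(q/4)\ge\frac12\log(N/k)$, and Theorems 3 and 4 give the lower bound in Theorem 1. If $N/k<64$, the bound $M\ge k$ suffices.

## V. A matching construction

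### A. Reduction to a moderate number of flows

**Theorem 5.** *There is an absolute constant $c_1$ with the following property. Let $R\ge c_1$ and $k\ge R^{c_1}$ be integers, and put $Q=kR$ and $r=\lceil\log R\rceil$. There is a binary matrix with $Q$ columns and $O(k)$ rows, and an estimator using $40r$ readings at unit spacing, such that for every rate vector $\nu\in\mathbb R_+^Q$,*

$$\mathbb E\|\hat\nu-\nu\|_1\lesssim\Delta:=\sigma_k(\nu)+\frac{\|\nu^{1/2}\|_1}{\sqrt r}.$$

We first deduce the upper bound by hashing in two stages, a device used for sparse recovery in [14].

*Proof of the upper bound in Theorem 1.* If $\theta$ is below a large constant, use (1). Otherwise take $R=\lfloor e^{\theta/\max\{c_1,80\}}\rfloor$. Then Theorem 5 applies, $40r\le n$, and $r$ is of order $\theta$.

Choose $d_0=\lceil16+32\log(4N/k)/\log R\rceil$ independent random maps $[N]\to[Q]$. Give each map its own $Q$ right nodes, so that the maps define a bipartite graph of left degree $d_0$.

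For $j\le2k$, put $x=Q/(16ej)\ge\sqrt R$. Expose the edges of a fixed $j$-set one at a time. Each repeats an earlier neighbor with conditional probability at most $j/Q$. The probability of at least $d_0j/16$ repeats is thus at most $x^{-d_0j/16}$. Since $\binom Nj\le(xN/k)^j$, some $j$-set fails with probability at most $4^{-j}$. We can therefore fix maps that form a $(2k,1/16)$-expander.

Each map merges the flows into $Q$ independent Poisson streams. Merging increases neither $\sigma_k(\lambda)$ nor $\|\lambda^{1/2}\|_1$. Apply Theorem 5 to each map, with time unit $\lfloor n/(40r)\rfloor\tau\ge n\tau/(80r)$. The combined matrix is binary and has $O(kd_0)=O(k\log(N/k)/\theta)$ rows. The estimates, stacked and rescaled, give a vector $y$ with

$$\mathbb E\|y-\Phi\lambda\|_1\lesssim\sigma_k(\lambda)+\frac{\|\lambda^{1/2}\|_1}{\sqrt{n\tau}}.$$

Let $\hat\lambda\ge0$ minimize $\|\Phi\hat\lambda-y\|_1$. Then $\|\Phi(\hat\lambda-\lambda)\|_1\le2\|y-\Phi\lambda\|_1$. Since $\Phi$ preserves the $\ell_1$ norm of nonnegative vectors, Proposition 2 gives $\|\hat\lambda-\lambda\|_1\le4\sigma_k(\lambda)+12\|y-\Phi\lambda\|_1$. ∎

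The rest of this section proves Theorem 5. Set

$$m=c_0k,\qquad \omega=c_0r,\qquad t=\lceil128k/r\rceil.$$

Three large integer constants are chosen in order: $\Lambda$ (used in Lemma 6), then $c_0$, then $c_1$. Implied constants in the proofs of Lemmas 6 and 7 do not depend on $c_0$, except in the final inequality (4).

The letter $\rho$ denotes a quantity bounded by $R^C$, where $C$ is absolute and independent of $c_1$. It may change from line to line. By the choice of $c_1$, **every occurrence of $\rho$ is at most $k^{1/10}$**.

### B. The sparse counters

By the counting in Theorem 3, a binary matrix with $m$ rows, $Q$ columns and column weight $O(r)$ has $k$ dependent columns when $R$ is large. The next lemma confines such failures to a small subspace.

**Lemma 6.** *There is a matrix $H\in\{0,1\}^{m\times Q}$, with column sums at most $2\omega$ and row sums at most $2rR$, with the following property. For every $S\subset[Q]$ with $|S|\le3k$ and every $F\subset[m]$ with $|F|\ge0.9m$, there is a subspace $U\subset\mathbb R^S$ of dimension at most $R^{12}$ such that*

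$$\sigma_{2t}(v)\lesssim\sqrt{k/r}\,\|(Hv)^F\|_2+R\sqrt k\,\|\Pi_Uv\|_2+R^{-2}\sqrt k\,\|v\|_2\tag{4}$$

*for all $v\in\mathbb R^S$.*

The bounds on the row and column sums imply $\|H\|\le R$.

*Proof.* The idea is that many orthogonal bad vectors would yield a short description of an unlikely event.

*Step 1: the random matrix.* Let $H_0$ have independent Bernoulli entries with mean $p=r/k=\omega/m$. We claim that the following three properties hold together with positive probability.

(a) At most $t$ columns have weight above $2\omega$, and at most $m/100$ rows have weight above $2rR$. We call these columns and rows *heavy*. This follows from the Chernoff and Markov inequalities.

(b) For every set of at least $m/4$ rows, fewer than $t$ columns have fewer than $\omega/8$ ones in those rows. For a fixed set, the failure probability is at most $\binom Qte^{-t\omega/32}\le e^{-t\omega/64}\le e^{-2m}$. There are at most $2^m$ sets.

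For the third property, define a *certificate* to be a triple $(S,a,W)$ with $|S|\le3k$, $a\in\mathbb Z^S$ and $W\in\mathbb Z^{S\times r}$. We require that the sum of $\log(1+|z|)$ over all entries $z$ of $a$ and $W$ be at most $\sqrt{c_0}\,kr$. A row $h$, restricted to $S$, *matches* the certificate if

$$\sum_{i\in S}h_i\le\omega,\qquad\sum_{i\in S}h_ia_i^2\ge\Lambda\omega,\qquad\|h^{\mathsf T}W\|_2^2\le\sqrt\Lambda\,r\omega.\tag{5}$$

The certificate is *rare* if a fresh Bernoulli$(p)$ row matches it with probability at most $e^{-r/2}$.

(c) No rare certificate is matched by $m/4$ or more rows of $H_0$. Indeed, $\sum_{z\in\mathbb Z}(1+|z|)^{-2}\le3$, so the number of certificates is at most

$$(eR)^{3k}\,3^{3k(r+1)}e^{2\sqrt{c_0}kr}\le e^{3\sqrt{c_0}kr}.$$

Each rare one violates (c) with probability at most $2^me^{-rm/8}\le e^{-c_0kr/10}$.

Fix $H_0$ satisfying (a)–(c). Obtain $H$ by setting its heavy rows and columns to zero.

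*Step 2: orthogonal bad vectors.* Given $S$ and $F$, remove their heavy members to obtain $S'$ and $F'$. Call $v\in\mathbb R^{S'}$ *bad* if

$$\sigma_t(v)>\Lambda\max\big\{\sqrt{m/\omega}\,\|(H_0v)^{F'}\|_2,\ R^{-2}\sqrt m\,\|v\|_2\big\}.$$

Let $U$ be the span of a maximal orthogonal family of bad vectors. For $v\in\mathbb R^S$, the vector $v^{S'}-\Pi_Uv$ is not bad, and

$$\sigma_{2t}(v)\le\sigma_t(v^{S'}-\Pi_Uv)+\sqrt{3k}\,\|\Pi_Uv\|_2.$$

Together with $\|H\|\le R$, this gives (4). It remains to bound $\dim U$.

Suppose that there are $J=R^{12}$ orthogonal bad vectors $v_l$, scaled so that $\sigma_t(v_l)=\Lambda m$. Then $\|(H_0v_l)^{F'}\|_2^2\le m\omega$ and $\|v_l\|_2^2\le R^4m$. Put

$$\Gamma=\frac1J\sum_lv_lv_l^{\mathsf T},\qquad\alpha_i=\sqrt{\Gamma_{ii}}.$$

Since $\alpha_i\ge J^{-1}\sum_l|v_{l,i}|$, we have $\sigma_t(\alpha)\ge\Lambda m$. Scale $\Gamma$ down until equality holds. Writing $h_c$ for the rows of $H_0$, we then have

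$$\sum_{c\in F'}h_c^{\mathsf T}\Gamma h_c\le m\omega,\qquad\|\alpha\|_2^2\le R^4m,\qquad\|\Gamma\|_{\rm HS}\le m/R^2.\tag{6}$$

The last inequality uses orthogonality.

Let $a=\lfloor\alpha\rfloor$. Form $W$ from $r$ independent $N(0,\Gamma)$ columns by rounding each entry to an adjacent integer, independently and without bias. We show that each of the next three steps succeeds with probability at least $0.9$ over $W$. This will contradict (c).

*Step 3: $(S',a,W)$ is a certificate.* By Jensen's inequality, $\mathbb E\log(1+|W_{il}|)\le\log(2+\alpha_i)$. Treating the $t$ largest $\alpha_i$ separately and using concavity,

$$\sum_{i\in S'}\log(2+\alpha_i)\le t\log\big(2+R^2\sqrt{m/t}\big)+3k\log\Big(2+\frac{\Lambda m}{3k}\Big)=O(k\log c_0).$$

The sum in the definition of a certificate thus has mean $O(kr\log c_0)$. Apply Markov's inequality.

*Step 4: at least $m/4$ rows match.* Consider the rows that satisfy the first condition in (5) but not the second. By Cauchy–Schwarz, each has $\langle h_c,a\rangle\le\sqrt\Lambda\,\omega$. If there were at least $m/4$ of them, (b) would give

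$$m\sqrt\Lambda\,\omega\ge\frac\omega8\,\sigma_t(a)\ge\frac{\omega\Lambda m}{16},$$

which is false for $\Lambda>256$.

At most $6k\le0.04m$ rows violate the first condition. By (6), at most $0.1m$ rows in $F'$ have $h_c^{\mathsf T}\Gamma h_c>10\omega$. Since $|F'|\ge0.89m$, at least $m/2$ rows satisfy the first two conditions and have $h_c^{\mathsf T}\Gamma h_c\le10\omega$.

For such a row, rounding adds variance at most $\omega/4$ per column, so $\mathbb E\|h_c^{\mathsf T}W\|_2^2\le11r\omega$. At least half of these rows therefore match, with probability at least $1-22/\sqrt\Lambda$.

*Step 5: the certificate is rare.* For a fresh row $h$, (6) gives

$$\mathbb E\Big|h^{\mathsf T}\Gamma h-\sum_ih_i\alpha_i^2\Big|\le p^2\cdot3k\,\|\Gamma\|_{\rm HS}\le\frac{3r\omega}{R^2}.$$

Except with probability $e^{-r}$, the second condition in (5) thus implies $h^{\mathsf T}\Gamma h\ge\Lambda\omega/2$.

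Fix $h$ satisfying this inequality and the first condition. The coordinates of $h^{\mathsf T}W$ are independent. Each is a Gaussian of variance at least $\Lambda\omega/2$ plus an error of mean square at most $\omega/4$. Each therefore has $\mathcal L(\cdot\,,\Lambda^{1/4}\sqrt\omega)\le C\Lambda^{-1/4}$, with $C$ independent of $\Lambda$. By (F2), the third condition has probability at most $e^{-r}$.

Averaged over $W$, the probability of a match is at most $2e^{-r}$. Markov's inequality completes the proof. ∎

### C. The dense counters

We add two matrices $B,B'\in\{\pm m^{-1/2}\}^{m\times Q}$, which will cancel the whales.

For $P\subset[Q]$ with $|P|\le20k$, call a matrix $G$ *admissible* if its rows $g_c$ are supported in $P$ and it is obtained from $H$ or from the identity by keeping some rows and zeroing some columns. Regard $g_c$ as a row vector indexed by $P$, and put

$$\bar g_c=g_cB_P^\dagger B,\qquad\bar g'_c=g_c(B'_P)^\dagger B',\qquad\pi_c=\|g_cB_P^\dagger\|_2^2+\|g_c(B'_P)^\dagger\|_2^2.$$

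When $B_P$ and $B'_P$ are injective, both $\bar g_c$ and $\bar g'_c$ agree with $g_c$ on $P$. For $l\notin P$, define

$$\Psi_{cl}=\bar g_{cl}\bar g'_{cl},\qquad\Theta_{cl}=\bar g_{cl}^2+\bar g_{cl}'^2-\pi_c/m.$$

Set both to zero for $l\in P$.

**Lemma 7.** *The matrices $B,B'$ can be chosen so that:*

1. *$\|B\|\le\sqrt R$, and $\|Bv\|_2\ge\|v\|_2/R$ for every $20k$-sparse $v$. The same holds for $B'$.*
2. *For $|P|\le20k$, each of $B_P$ and $B'_P$ has fewer than $r$ singular values below $1/2$.*
3. *For every such $P$, every admissible $G$ and every $u\in\mathbb R^Q$, we have $\|\Psi u\|_1+\|\Theta u\|_1\le\rho\|u\|_2$ and $\|\Psi\|_{\rm HS}\le\rho$.*

*Proof.* Choose independent uniform signs, and let $s=20k$. We show that each part holds with probability close to one.

(1) We use the split into compressible and incompressible vectors from [15]. Standard estimates [13] give $\|B\|\le C(1+\sqrt{Q/m})\le\sqrt R$. They also give $\|Bv\|_2\ge\|v\|_2/2$ for all $s_0$-sparse $v$, where $s_0=\lfloor k/r\rfloor$, because $m\ge Cs_0\log(eQ/s_0)$.

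Let $v$ be an $s$-sparse unit vector, and put $v'=v-v^{(s_0)}$. If $\|v'\|_2\le1/(8\sqrt R)$, these estimates give $\|Bv\|_2\ge1/4$.

Otherwise, since $\|v'\|_\infty\le s_0^{-1/2}\le1/R$, (F1) and (F2) give

$$\mathbb P(\|Bv\|_2\le2/R)\le(CR^{-1/2})^m\le R^{-m/4}.$$

The vectors of this second kind contain an $R^{-3/2}$-net of size at most $R^{3s}$. A union bound over the net proves (1).

(2) It suffices to treat $|P|=s$. If $B_P$ has $r$ singular values below $1/2$, then

$$\sup_{\|V\|,\|V'\|\le1}\operatorname{tr}\big(V^{\mathsf T}(I-B_P^{\mathsf T}B_P)V'\big)\ge3r/4,\qquad V,V'\in\mathbb R^{s\times r}.$$

Restricting $V,V'$ to a $1/4$-net in operator norm, of size at most $9^{sr}$, loses at most a factor of two. For fixed $V,V'$, the trace is a centered quadratic form in the signs, with operator norm at most $1/m$ and squared Hilbert–Schmidt norm at most $r/m$. By (F3), the total failure probability is at most $2\binom Qs81^{sr}e^{-crm}$.

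(3) Fix $P$, $G$ and a sign vector $z$. Condition on $B_P,B'_P$, with pseudoinverses of norm at most $R$.

The variables $\zeta_l=(\Psi^{\mathsf T}z)_l$, for $l\notin P$, are independent centered quadratic forms, each in $2m$ signs. Their matrices have norm at most $R^4/m$, and $|\zeta_l|\le4R^4$. By (F3), $\mathbb E\exp(m\zeta_l^2/(CR^8))\le2$. Hence

$$\mathbb P\big(\|\Psi^{\mathsf T}z\|_2^2>5CR^8Q/m\big)\le2^Qe^{-5Q}.$$

The same argument applies to $\Theta$. There are at most $2^{4Q+1}$ triples $(P,G,z)$, so with high probability $\|\Psi^{\mathsf T}z\|_2$ and $\|\Theta^{\mathsf T}z\|_2$ are at most $\rho$ for all of them. Duality gives the first claim, and averaging $\|\Psi^{\mathsf T}z\|_2^2$ over $z$ gives the second. ∎

The matrix in Theorem 5 consists of the following $O(k)$ rows:

- the rows of $H$;
- the indicators of the positive entries of $B$ and $B'$, and one all-ones row, which together determine $Bx$ and $B'x$;
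- the adjacency matrix of a $(4t,1/16)$-expander, which needs $O(t\log(Q/t))=O(k)$ rows.

We record two consequences of Lemma 7(1). First,

$$\|v\|_2\le R^2\|v^{S^c}\|_1/\sqrt k\qquad\text{if }Bv=0\text{ and }|S|\le19k.\tag{7}$$

To see this, enlarge $S$ to $P$ by adding the $k$ largest remaining coordinates. Then $\|v^{P^c}\|_2\le\|v^{S^c}\|_1/\sqrt k$ and $\|v^P\|_2\le R^{3/2}\|v^{P^c}\|_2$.

Second, let $\mathcal D(x)$ minimize $\sigma_{8k}(z)$ subject to $Bz=Bx$. By (7), $\|\mathcal D(x)-x\|_2\le2R^2\sigma_{8k}(x)/\sqrt k$. If $x\sim\mathrm{Poisson}(\nu)$, $|S|\le3k$ and $a=\|\nu^{S^c}\|_1$, it follows that

$$\mathbb E\|\mathcal D(x)-x\|_2\le\frac{2R^2a}{\sqrt k},\qquad\mathbb E\|\mathcal D(x)-x\|_1\le\begin{cases}\rho a&\text{always},\\ a&\text{if }a\le k.\end{cases}\tag{8}$$

In the last case, integrality gives $\sigma_{8k}(x)\le(\|x^{S^c}\|_1-5k)_+$. The mean of the right side is at most $a\,\mathbb P(\mathrm{Poisson}(a)\ge5k)\le ae^{-k}$.

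Finally, split the $40r$ increments into five independent batches of $8r$. Each batch supplies $T=4r$ independent fluctuation vectors. Its average increment $\bar x$ satisfies $\mathbb E\|\bar x-\nu\|_1\le\Delta$.

### D. Locating the whales

**Proposition 8.** *Batches 1 and 2 determine a set $S$, with $|S|\le3k$, such that*

$$\mathbb E\|\nu^{S^c}\|_1\lesssim\Delta,\qquad\mathbb E\big(\|\nu^{S^c}\|_2-\sqrt k\big)_+\lesssim R^2\Delta/\sqrt k.$$

*Proof.* Let $S^\star$ index the $k$ largest rates, and put $\sigma=\sigma_k(\nu)$. We take $S=S_0\cup S_1$, with one set from each batch.

*Batch 1.* Let $\tilde x$ be the average of $\mathcal D(x)$ over its increments, and let $S_0$ index the $2k$ largest entries of $\tilde x$ in magnitude. For every $u$ and $q\in\{1,2\}$,

$$\|u^{S_0^c}\|_q\le\|u-u^{(2k)}\|_q+2\|\tilde x-u\|_q.\tag{9}$$

Take $u=\bar x$ and $q=2$. Since $\|\bar x-\bar x^{(2k)}\|_2\le\sigma_k(\bar x)/\sqrt k$, (8) gives $\mathbb E\|\bar x^{S_0^c}\|_2\le5R^2\sigma/\sqrt k$.

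Next, $\nu\le2\bar x+w$, where $w_i=\nu_i1\{\bar x_i<\nu_i/2\}$. Chernoff's bound gives $\mathbb E\|w\|_2^2\le\sum_i\nu_i^2e^{-r\nu_i}\le\Delta$. Since $\|w\|_2\le\sqrt k+\|w\|_2^2/\sqrt k$, the second claim holds already for $S_0$.

If $\sigma\le k$, the first claim follows from (8) and (9), with $u=\nu$ and $q=1$. For the remaining analysis assume $\sigma>k$, so that $\mathbb E\|\nu^{S_0^c}\|_2\lesssim R^2\Delta/\sqrt k$.

*Batch 2.* Arrange its fluctuation vectors as the columns of $\mathbf D\in\mathbb R^{Q\times T}$, with rows $\mathbf D_i$. Let $\hat{\mathbf D}$ minimize $\|B(\hat{\mathbf D}-\mathbf D)\|_{\rm HS}$ over matrices with at most $k$ nonzero rows, and let $S_1$ index those rows.

Let $\mathbf D^\star$ retain the rows of $\mathbf D$ in $S^\star$. Then $Z=\|B(\mathbf D-\mathbf D^\star)\|_{\rm HS}$ satisfies $\mathbb EZ^2=T\sigma$, and $\|B(\mathbf D^\star-\hat{\mathbf D})\|_{\rm HS}\le2Z$. By Lemma 7(2), $\mathbf D^\star-\hat{\mathbf D}$ is within $4Z$ of a matrix of rank at most $r$. Some $r$-dimensional subspace $E\subset\mathbb R^T$ therefore satisfies

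$$\sum_{i\in S^\star\setminus S_1}\operatorname{dist}(\mathbf D_i,E)^2\le16Z^2.$$

Fix a small absolute constant $\eta>0$. Call $i\in S^\star$ *hidden by $E$* if $\nu_i\ge\eta^{-2}$ and $\operatorname{dist}(\mathbf D_i,E)^2\le3\eta^2r\nu_i$. For a fixed $E$, (F1) and (F2) bound the probability of this event by $(C\eta)^{3r}\le R^{-4}$.

Being hidden is a half-space condition on the independent matrices $\mathbf D_i^{\mathsf T}\mathbf D_i/\nu_i\in\mathbb R^{T\times T}$. Let $K$ be the largest number of indices hidden by any one $r$-dimensional subspace. Symmetrization and Sauer's lemma [13] give

$$\mathbb EK\le kR^{-4}+O(T\sqrt{k\log k})\le2kR^{-4}.$$

An index outside $S$ is outside $S^\star$, or has rate below $\eta^{-2}$, or is far from $E$, or is hidden. Hence

$$\|\nu^{S^c}\|_1\le\sigma+\frac k{\eta^2}+\frac{16Z^2}{3\eta^2r}+\sqrt K\,\|\nu^{S_0^c}\|_2.$$

Since $K$ and $S_0$ are independent, the right side has mean $O(\Delta)$. ∎

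### E. Weighing the whales

**Proposition 9.** *Fix $S$ with $|S|\le3k$. Put $\mu=\nu^{S^c}$, $a=\|\mu\|_1$ and $b=\|\mu\|_2$. From $S$ and batches 3–5, one can estimate the average increment $\bar x$ of batch 5 with*

$$\mathbb E\|\hat x-\bar x\|_1\lesssim a+k^{2/5}(b-\sqrt k)_+.$$

*Proof.* Let $L=a+k+k^{2/5}b$, so that $b^2+a\le2k^{-4/5}L^2$. The estimator does not use $L$. Steps 1–4 achieve error $O(L)$, and Step 5 removes the additive $k$. Every linear form applied to a fluctuation vector below vanishes on $S$, so (F4) applies with $\mu$ in place of $\nu$.

*Step 1: weighted sums of minnow rates.* Split $S^c$ into at most $R$ groups of at most $k$ indices. For each group, let $P$ be its union with $S$, and let $G$ consist of the rows of the identity indexed by the group. Given a fluctuation vector $D$, set

$$\hat\mu_l=\langle\bar g_l,D\rangle\langle\bar g_l',D\rangle\quad(l\notin S),\qquad\hat\mu^S=0.$$

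This is computable from $BD$ and $B'D$, and $\mathbb E\hat\mu_l=\mu_l+(\Psi\mu)_l$. Lemma 7(3) bounds the bias and (F4) bounds the variance. For every fixed $\ell$,

$$\mathbb E\langle\ell,\hat\mu-\mu\rangle^2\le\rho\,\|\ell\|_\infty^2(b^2+a).\tag{10}$$

*Step 2: the minnow load on the sparse counters.* Let $h_c$ now denote the rows of $H$. We estimate $y_c=\langle h_c,\mu\rangle$.

Split the rows into $\rho$ groups, each touching at most $k$ columns. For each group, let $P$ be the union of those columns with $S$, and take $g_c=h_c^S$. Put

$$f_c=h_c-\bar g_c,\qquad f'_c=h_c-\bar g'_c.$$

These forms are observable, vanish on $S$, and equal $h_c$ on $P\setminus S$. The matrices with rows $f_c$ and $f_c'$ have norm at most $\rho$. From the fluctuation vectors $D_1,\dots,D_T$ of batch 4, compute

$$\hat y_c=\frac1T\sum_j\langle f_c,D_j\rangle\langle f'_c,D_j\rangle,\qquad\hat w_c=\frac1T\sum_j\big(\langle f_c,D_j\rangle^2+\langle f'_c,D_j\rangle^2\big).$$

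Because $h_c$ is binary,

$$\mathbb E\hat y_c=y_c+(\Psi\mu)_c,\qquad w_c:=\mathbb E\hat w_c\le2y_c+\frac{\pi_ca}{m}+|(\Theta\mu)_c|.$$

Put $e_c=|(\Psi\mu)_c|+|(\Theta\mu)_c|+\sum_l\Psi_{cl}^2\mu_l$. Lemma 7(3) and (F4) give

$$\sum_ce_c\le\rho b,\qquad\mathbb E(\hat y_c-y_c)^2\le e_c^2+\frac{w_c^2+y_c+e_c}{T}.\tag{11}$$

By parts (1) and (2) of Lemma 7, each group satisfies $\|GB_P^\dagger\|_{\rm HS}^2\le4\|G\|_{\rm HS}^2+rR^4$, and likewise for $B'$. The columns of $H$ in $S$ contain at most $6k\omega$ ones, so $\sum_c\pi_c\lesssim rk$. Since $\sum_cy_c\le2\omega a$, we also have $\sum_cw_c\lesssim rL$.

Let $F$ consist of the rows for which both $\pi_c$ and $\hat w_c$ are at most 20 times their respective averages over $c$. Then $|F|\ge0.9m$.

Let $\Omega$ be the event $\sum_c\hat w_c\le\sum_cw_c+L$. By (F4), $\mathbb P(\Omega^c)\le\rho k^{-4/5}$. Put $\beta=rL/k\ge1$. On $\Omega$, every $c\in F$ satisfies

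$$\pi_c\le C_1r,\qquad|\hat y_c|\le\hat w_c\le C_1\beta$$

for an absolute constant $C_1$. For rows with $\pi_c\le C_1r$, we bound $q_c=\mathbb E[(\hat y_c-y_c)^2;\,\hat w_c\le C_1\beta]$ in three cases. Let $C_2$ be sufficiently large in terms of $C_1$.

- Suppose $y_c>C_2\beta$. The variable $\langle f_c,D\rangle$ has the independent summand $\langle h_c^{S^c},D\rangle$, which is a fluctuation of rate $y_c$. By (F1) and (F2), $q_c\le4y_c^2(CC_1\beta/y_c)^{2r}\lesssim\beta^2/r$.
- Suppose $y_c\le C_2\beta$ and $e_c\le\beta/\sqrt r$. Then $w_c\lesssim\beta$, and (11) gives $q_c\lesssim\beta^2/r$.
- In the remaining case $q_c\lesssim\beta^2$. By (11), there are at most $\rho b/\beta\le\rho k^{3/5}\le k/r$ such rows.

Summing, we obtain $\mathbb E[\|(\hat y-y)^F\|_2^2;\Omega]\lesssim k\beta^2/r=rL^2/k$.

It remains to treat $\Omega^c$. The matrix $(f_{cl}^2+f_{cl}'^2)$ has row and column sums at most $\rho$, so $\|w\|_2\le\rho b$. Thus (11) gives $\mathbb E\|\hat y-y\|_2^2\le\rho(b^2+a)$. By Cauchy–Schwarz,

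$$\mathbb E[\|\hat y-y\|_2;\Omega^c]\le\rho k^{-4/5}L\le L/\sqrt k.$$

Finally, $\mathbb E\|H\bar x^{S^c}-y\|_2^2\lesssim a\le L^2/k$. The corrected reading $u_1=H\bar x-\hat y$ therefore satisfies

$$\sqrt{k/r}\ \mathbb E\|(u_1-H\bar x^S)^F\|_2\lesssim L.\tag{12}$$

*Step 3: the exceptional subspace.* Let $U$ be the subspace given by Lemma 6 for $S$ and $F$. It is independent of batch 5.

Let $\xi$ belong to an orthonormal basis of $U$. By (7), the functional $v^{S^c}\mapsto-\langle\xi,v\rangle$ is well defined for $v\in\ker B$, with norm at most $R^2/\sqrt k$ relative to $\ell_1$. The Hahn–Banach theorem gives $\ell\in\mathbb R^{S^c}$ with $\|\ell\|_\infty\le R^2/\sqrt k$ such that $\xi+\ell$ lies in the row space of $B$.

Estimate $\langle\xi,\bar x\rangle$ by $\langle\xi+\ell,\bar x\rangle-\langle\ell,\hat\mu\rangle$, with $\hat\mu$ taken from batch 5. The error is $\langle\ell,\bar x-\mu\rangle-\langle\ell,\hat\mu-\mu\rangle$. By (10), its mean square is at most $\rho(b^2+a)/k$. Since $\dim U\le\rho$, these estimates form a vector $u_2\in U$ with

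$$R\sqrt k\ \mathbb E\|u_2-\Pi_U\bar x^S\|_2\le\rho\sqrt{b^2+a}\lesssim L.\tag{13}$$

We also need a crude estimate. Minimize $\|z^{S^c}\|_1$ subject to $Bz=B\bar x$, and let $u_3$ be the restriction of a minimizer to $S$. By (7),

$$R^{-2}\sqrt k\ \mathbb E\|u_3-\bar x^S\|_2\le2a.\tag{14}$$

*Step 4: combining the estimates.* Let $z\in\mathbb R^S$ minimize

$$\phi(z)=\sqrt{k/r}\,\|(Hz-u_1)^F\|_2+R\sqrt k\,\|\Pi_Uz-u_2\|_2+R^{-2}\sqrt k\,\|z-u_3\|_2.$$

Lemma 6 gives $\sigma_{2t}(z-\bar x^S)\lesssim\phi(z)+\phi(\bar x^S)\le2\phi(\bar x^S)$. By (12)–(14) and $\mathbb E\|\bar x^{S^c}\|_1=a$, it follows that $\mathbb E\sigma_{2t}(\bar x-z)\lesssim L$.

Recover $\bar x-z$ from the expander counters by $\ell_1$ minimization, and add $z$ back. By Proposition 2, the result $\hat x_1$ satisfies $\mathbb E\|\hat x_1-\bar x\|_1\lesssim L$.

*Step 5: light traffic.* Let $\hat x_0$ be the average of $\mathcal D(x)$ over batch 5. Compute $\hat a=\sum_l\hat\mu_l$ from batch 3, which is independent of batches 4 and 5. Output $\hat x_1$ if $\hat a>k/2$, and $\hat x_0$ otherwise. By (10), $\mathbb E(\hat a-a)^2\le\rho(b^2+a)$.

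Write $b_*=(b-\sqrt k)_+$. The first choice contributes $O(L)\,\mathbb P(\hat a>k/2)$ to the risk, and $L\le a+2k+k^{2/5}b_*$. This is of the required order if $a\ge k/4$. If $a<k/4$, Chebyshev's inequality and $b^2\le a(\sqrt k+b_*)$ give

$$k\,\mathbb P(\hat a>k/2)\le\frac{\rho(b^2+a)}k\lesssim a+\rho b_*,$$

which again suffices.

By (8), the second choice contributes at most $a$ if $a\le k$. If $a>k$, it contributes at most

$$\rho a\,\mathbb P(|\hat a-a|\ge a/2)\le\rho(b+\sqrt a)\lesssim a+\rho b_*.$$

Since $\rho\le k^{2/5}$, the proposition follows. ∎

*Proof of Theorem 5.* Take $S$ from Proposition 8, apply Proposition 9 conditionally on $S$, and put $\hat\nu=\hat x$. Then

$$\mathbb E\|\hat\nu-\nu\|_1\lesssim\Delta+k^{2/5}R^2\Delta/\sqrt k\lesssim\Delta.\qquad∎$$

## VI. Conclusions

The risk bound of [1] can be retained, up to a constant, with fewer counters than noiseless compressed sensing requires. The factor saved grows linearly with the number of readings until it reaches $\min\{\log k,\log(N/k)\}$. Further readings do not improve its order. Any unbounded saving requires denser columns than those of the expanders in [1].

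These results concern a guarantee for all rate vectors. The lower bounds use large rates, so they do not determine the minimax risk over a class with a fixed total rate. The constants in the construction are large, and we make no claim that it is practical. Two questions remain: whether the same number of counters allows a polynomial-time estimator, and whether the update cost forced by (3) can be attained for intermediate savings.

## References

[1] M. Raginsky, S. Jafarpour, R. Willett and R. Calderbank, "Fishing in Poisson streams: Focusing on the whales, ignoring the minnows," arXiv:1003.2836, 2010.

[2] M. Raginsky, S. Jafarpour, Z. Harmany, R. Marcia, R. Willett and R. Calderbank, "Performance bounds for expander-based compressed sensing in Poisson noise," *IEEE Trans. Signal Process.*, 2011; arXiv:1007.2377.

[3] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," *Proc. Allerton*, 2008.

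[4] K. Do Ba, P. Indyk, E. Price and D. Woodruff, "Lower bounds for sparse recovery," *Proc. SODA*, 2010.

[5] Y. Vardi, "Network tomography: Estimating source-destination traffic intensities from link data," *J. Amer. Statist. Assoc.*, 1996.

[6] H. Lev-Ari, Y. Ephraim and B. Mark, "Traffic rate network tomography with higher-order cumulants," arXiv:2012.07224.

[7] P. Kota, D. LeJeune, R. Drezek and R. Baraniuk, "Extreme compressed sensing of Poisson rates from multiple measurements," arXiv:2103.08711.

[8] Y. Jin and B. Rao, "Support recovery of sparse signals in the presence of multiple measurement vectors," arXiv:1109.1895.

[9] L. Ramesh, C. Murthy and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.

[10] A. Fengler, S. Haghighatshoar, P. Jung and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," arXiv:1910.11266.

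[11] N. Bshouty and H. Mazzawi, "On parity check $(0,1)$-matrix over $\mathbb Z_p$," ECCC Report TR09-067.

[12] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] E. Porat and M. Strauss, "Sublinear time, measurement-optimal, sparse recovery for all," arXiv:1012.1886.

[15] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, 2008.
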